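# On Merit Functions for Bilevel Pseudomonotone Equilibrium Problems without ∇-Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel equilibrium problems in $\mathbb R^n$ whose bifunctions are convex and differentiable in the second argument. The upper bifunction is strongly monotone, with continuous diagonal gradient. The lower problem is solvable and pseudomonotone, with continuously differentiable diagonal gradient. When the upper bifunction has a potential, as in Tikhonov regularization, we construct a $C^1$ merit function with compact level sets and one extra scalar variable. All its local minimizers, and all its stationary points but one that is known in advance, solve the penalized problem within a prescribed tolerance. No form of ∇-monotonicity or lower-level coercivity is assumed. Without a potential, a recursively defined sequence of such functions still leads to the bilevel solution. For unconstrained problems with an affine upper operator, we prove that a single merit function of this kind, using the lower operator at one point only, exists if and only if the upper matrix is symmetric.

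## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f,g:C\times C\to\mathbb R$ vanish on the diagonal. Write $S$ for the solution set of the lower problem

$$\text{find } u\in C \text{ such that } g(u,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

This paper concerns the bilevel equilibrium problem

$$\text{find } x^*\in S \text{ such that } f(x^*,y)\ge0,\quad\forall y\in S, \tag{1.2}$$

and, for $\epsilon>0$, the penalized problem PEP($\epsilon$):

$$\text{find } x\in C \text{ such that } g(x,y)+\epsilon f(x,y)\ge0,\quad\forall y\in C. \tag{1.3}$$

Dinh and Muu [1, Theorem 2.9] showed that solutions of (1.3) converge to the solution of (1.2) when $g$ is pseudomonotone and coercive and $f$ is strongly monotone. They proposed to solve (1.3) by minimizing a regularized gap function. Their Theorem 3.8 states that the stationary points of this function solve (1.3) if the regularized penalized bifunction is *strictly pseudo-∇-monotone*, and their Theorem 4.2 applies this to Tikhonov regularization. The additional hypothesis does not follow from the others. Without it, the gap function can have a strict local minimizer that stays far from $x^*$ as $\epsilon\to0$ (Example 3.1).

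Other gap function methods have similar restrictions. Those of Fukushima [2] and Mastroeni [3] use a positive definite Jacobian or strict ∇-monotonicity. The methods in [4–6] adjust a regularization parameter and need monotonicity, or a concavity-type condition that reduces to monotonicity for variational inequalities; see the survey [7]. Among recent papers, [8] assumes strong monotonicity, while [9] treats nonmonotone problems through error bounds and a suitable starting point, or by continuation in the affine case. The dual gap function, regularized in [10], is convex, but evaluating it is in general a nonconvex global optimization problem. Bilevel problems can also be solved by proximal methods in the monotone case [11] and by extragradient-type methods in pseudomonotone cases [12, 13]. These methods do not reduce the problem to smooth local minimization. To our knowledge, no such reduction of (1.2) or (1.3) has been published for a merely pseudomonotone lower problem. The difficulty is that (1.3) need not even be quasimonotone and may have a disconnected solution set.

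Here we remove the ∇-monotonicity hypothesis by changing the merit function. We assume that $f$ is strongly monotone, that $g$ is pseudomonotone, that $S\ne\emptyset$, and that the data satisfy the convexity and smoothness conditions of Section 2. In Section 3, for $f$ having a potential, we construct a $C^1$ function with compact level sets whose stationary points, apart from one known point, solve (1.3) within any prescribed positive tolerance (Theorem 3.4). In Section 4, we treat $f$ without a potential by a sequence of such functions (Theorem 4.1). We also show, for $C=\mathbb R^n$ and an affine upper operator, that one function using a single value of the lower operator suffices exactly when a potential exists (Theorem 4.2). Section 5 specializes the results to the Tikhonov method.

## 2. An Inexact Penalty Function Method

We begin with the monotonicity notions that we need.

**Definition 2.1.** A bifunction $\phi:C\times C\to\mathbb R$ is called

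- (a) *strongly monotone* with modulus $\beta>0$ if $\phi(x,y)+\phi(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in C$;
- (b) *pseudomonotone* if, for all $x,y\in C$, the inequality $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$.

A map $T$ has one of these properties when the bifunction $\langle T(x),y-x\rangle$ has it.

Differentiability on $C$ is understood as differentiability on an open set containing $C$. Throughout the paper we assume the following.

- **(A1)** For every $x\in C$, the functions $f(x,\cdot)$ and $g(x,\cdot)$ are convex and differentiable on $C$.
- **(A2)** $g$ is pseudomonotone, $S\neq\emptyset$, and $F(x):=\nabla_yg(x,x)$ is continuously differentiable on $C$.
- **(A3)** $f$ is strongly monotone with modulus $\beta$, and $G(x):=\nabla_yf(x,x)$ is continuous on $C$.

For a variational inequality, the smoothness of $F$ in (A2) is what is used in [1] to differentiate the gap function. For a general bifunction it is an additional requirement, which holds whenever $g$ is $C^2$. We write $DF$ for the Jacobian of $F$.

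The next lemma collects known facts. Part (c) is the first-order condition of Karamardian, Schaible and Crouzeix [14].

**Lemma 2.2.**

- (a) *Problems (1.1), (1.2) and (1.3) are equivalent to the variational inequalities for $F$ on $C$, for $G$ on $S$, and for $F+\epsilon G$ on $C$, respectively.*
- (b) *The map $F$ is pseudomonotone, $G$ is strongly monotone with modulus $\beta$, $S$ is closed and convex, and (1.2) has a unique solution $x^*$. Moreover,*

$$\langle F(x),z-x\rangle\le0,\quad\forall x\in C,\ z\in S. \tag{2.1}$$

- (c) *If $x,y\in C$, $d=y-x$ and $\langle F(x),d\rangle=0$, then $\langle DF(x)d,d\rangle\ge0$.*

*Proof.* A point $x$ solves an equilibrium problem for $\phi$ exactly when it minimizes $\phi(x,\cdot)$ over the feasible set. The optimality condition for this convex program gives (a).

By convexity, $g(x,y)\ge\langle F(x),y-x\rangle$ and $f(x,y)\ge\langle G(x),y-x\rangle$. Hence $F$ and $G$ inherit the monotonicity properties of $g$ and $f$, and (2.1) follows. The assertions on $S$ and $x^*$ are standard for continuous pseudomonotone and strongly monotone maps [15, Section 2.3].

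In (c), pseudomonotonicity gives $\langle F(x+sd)-F(x),d\rangle\ge0$ for $0<s\le1$. Divide by $s$ and let $s\to0$. □

**Definition 2.3.** A continuously differentiable function $h$ is a *potential* for $f$ if $G=\nabla h$ on $C$.

Examples are $f(x,y)=\langle\nabla h(x),y-x\rangle$ with $h$ strongly convex and, in particular, the Tikhonov bifunction. A potential is strongly convex on $C$ with modulus $\beta$, and $x^*$ is its minimizer over $S$. We denote by $a$ its minimizer over $C$ and normalize $h$ so that $h(a)=0$. Then $h(y)\ge\frac\beta2\|y-a\|^2$ on $C$.

In the rest of this section and in Section 3, $f$ has a potential $h$. For $x\in C$ and $\lambda\ge0$, put

$$m(x,\lambda):=\min_{y\in C}\{h(y)+\lambda\langle F(x),y-x\rangle\},\qquad \Gamma(x,\lambda):=h(x)-m(x,\lambda), \tag{2.2}$$

and let $y(x,\lambda)$ be the unique minimizer.

**Proposition 2.4.** *Let $x\in C$, $\lambda\ge 0$, $y=y(x,\lambda)$ and $d=y-x$.*

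- (a) *The function $m$ is continuously differentiable, with*

$$\nabla_xm(x,\lambda)=\lambda\big(DF(x)^Td-F(x)\big),\qquad \partial_\lambda m(x,\lambda)=\langle F(x),d\rangle. \tag{2.3}$$

- (b) *We have*

$$\Gamma(x,\lambda)\ge\tfrac\beta2\|d\|^2,\qquad m(x,\lambda)+\tfrac\beta2\|z-y\|^2\le h(z),\quad\forall z\in S. \tag{2.4}$$

- (c) *The point $x$ solves* PEP($\epsilon$) *if and only if $\Gamma(x,1/\epsilon)=0$.*

*Proof.* Let $h^*(p):=\max_{z\in C}\{\langle p,z\rangle-h(z)\}$. By strong convexity, $h^*$ is $C^1$ on $\mathbb R^n$ and its gradient is the maximizer. Since $m(x,\lambda)=-h^*(-\lambda F(x))-\lambda\langle F(x),x\rangle$, the chain rule gives (a).

Strong convexity also gives

$$h(z)+\lambda\langle F(x),z-x\rangle\ge m(x,\lambda)+\tfrac\beta2\|z-y\|^2,\quad\forall z\in C.$$

Taking first $z=x$, and then $z\in S$ together with (2.1), we obtain (b).

Finally, $\Gamma(x,\lambda)=0$ means that $x$ attains the minimum in (2.2), that is, $\langle G(x)+\lambda F(x),z-x\rangle\ge0$ for all $z\in C$. Thus (c) follows from Lemma 2.2(a). □

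**Definition 2.5.** Let $\eta>0$. A point $x\in C$ is an *$\eta$-solution* of PEP($\epsilon$) if $\Gamma(x,1/\epsilon)<\eta$, or equivalently,

$$\langle F(x),x-z\rangle<\epsilon\,[h(z)-h(x)+\eta],\quad\forall z\in C. \tag{2.5}$$

The following is a simple inexact variant of the convergence theorems in [1, 16].

**Theorem 2.6.** *Suppose that $f$ has a potential, that $\epsilon_k\to0$ and $\eta_k\to0$, and that $x_k$ is an $\eta_k$-solution of* PEP($\epsilon_k$). *Then $x_k\to x^*$.*

*Proof.* By (2.1) and (2.5), $h(x_k)<h(x^*)+\eta_k$. Hence $\{x_k\}$ is bounded, and each cluster point $\bar x$ satisfies $h(\bar x)\le h(x^*)$. Passing to the limit in (2.5) shows that $\bar x\in S$. Therefore $\bar x=x^*$. □

## 3. Merit Function and Stationary Points

A point $v$ of a convex set $D$ is *stationary* for a differentiable function $\psi$ if $\langle\nabla\psi(v),v'-v\rangle\ge0$ for all $v'\in D$. With the Euclidean regularizing term, the gap function of [1] is

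$$\varphi_\epsilon(x)=-\min_{y\in C}\Big\{g(x,y)+\epsilon f(x,y)+\frac\epsilon2\|y-x\|^2\Big\}. \tag{3.1}$$

Two examples show what can go wrong under (A1)–(A3). In both, $f(x,y)=(x-1)(y-x)$ and $g(x,y)=F(x)(y-x)$.

*Example 3.1.* Let $C=[0,2]$ and $F(x)=e^{-x}$, so that $g$ is pseudomonotone and $S=\{0\}$. For $\epsilon<e^{-2}$, the minimum in (3.1) is attained at $y=0$, and

$$\varphi_\epsilon(x)=xe^{-x}+\epsilon\Big(\frac{x^2}2-x\Big),\qquad\varphi_\epsilon'(2)=\epsilon-e^{-2}<0. \tag{3.2}$$

Thus $x=2$ is a strict local minimizer of $\varphi_\epsilon$ for all small $\epsilon$.

*Example 3.2.* Let $C=[0,1]$ and $F(x)=x^3(2+\sin(1/x))$, with $F(0)=0$. Again (A2) holds and $S=\{0\}$. Put $s_j=(2\pi j+\pi/2)^{-1}$ and $t_j=(2\pi j-\pi/2)^{-1}$. For every small $\epsilon$ there is a large $j$ with $3/2\le\epsilon/s_j^3\le2$. Then $F+\epsilon G$ is negative at $0$, positive at $s_j$, and negative at $t_j>s_j$.

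Hence PEP($\epsilon$) is not quasimonotone, and it has solutions on both sides of the nonsolution $s_j$. Any differentiable nonnegative function on $C$ that vanishes exactly at the solutions has a positive maximum between two of them. So *every* differentiable gap function for this problem has a stationary point that is not a solution.

We therefore do not ask the merit function to take the same value at all solutions of PEP($\epsilon$). Fix $\epsilon,\eta>0$ and define the $C^1$ function

$$w(t):=\begin{cases}0,&t\le0,\\ 4(t/\eta)^3-3(t/\eta)^4,&0\le t\le\eta,\\ 1,&t\ge\eta.\end{cases}$$

Its derivative is positive on $(0,\eta)$ and zero elsewhere. On $D:=C\times[0,1/\epsilon]$, let

$$\Psi(x,\lambda):=-\big(1-w(\Gamma)\big)\,m+w(\Gamma)\,(h+\eta)+\big(\min\{m,0\}\big)^2, \tag{3.3}$$

where $h=h(x)$, $m=m(x,\lambda)$ and $\Gamma=\Gamma(x,\lambda)$. The value and the gradient of $\Psi$ are obtained from the single strongly convex program (2.2).

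The function $\Psi$ has a valley around the set $\{\Gamma=0\}$, which contains $(a,0)$ and the penalized solutions for all parameters $1/\lambda\ge\epsilon$. On this set $\Psi=-m$, so decreasing $\Psi$ raises the lower bound $m\le h(x^*)$. Outside the valley, $\Psi$ is essentially $h$ and leads back towards $a$. The cuts (2.1) behind the lower bound are standard in projection methods [17], and valleys built along paths occur in hardness constructions for local search [18].

**Lemma 3.3.** *The function $\Psi$ is continuously differentiable. At each $(x,\lambda)\in D$, with $d=y(x,\lambda)-x$,*

$$\nabla_x\Psi=\alpha\nabla h(x)+\sigma\lambda\big(F(x)-DF(x)^Td\big),\qquad\partial_\lambda\Psi=-\sigma\langle F(x),d\rangle, \tag{3.4}$$

*where the numbers $\alpha,\sigma\ge0$ satisfy*

$$\alpha=0\iff\Gamma=0,\qquad\qquad\sigma=0\iff(\Gamma\ge\eta\ \text{ and }\ m\ge0). \tag{3.5}$$

*Proof.* Differentiating (3.3), and using $\Gamma=h-m$ and (2.3), we obtain (3.4) with

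$$\alpha=w(\Gamma)+w'(\Gamma)(h+m+\eta),$$

$$\sigma=1-w(\Gamma)+w'(\Gamma)(h+m+\eta)+2\max\{-m,0\}.$$

If $w'(\Gamma)\ne0$, then $0<\Gamma<\eta$ and $h+m+\eta=2h+\eta-\Gamma>0$. The term containing $w'$ is therefore nonnegative, and it vanishes when $\Gamma=0$ or $\Gamma\ge\eta$. This gives $\alpha,\sigma\ge0$ and (3.5). □

The gradient of $\Psi$ vanishes at $(a,0)$. We call every other stationary point of $\Psi$ over $D$ *nontrivial*. We can now state the main result.

**Theorem 3.4.** *Suppose that* (A1)–(A3) *hold and that $f$ has a potential. Then, for all $\epsilon,\eta>0$, the following statements are true.*

- (i) *Every level set $\{(x,\lambda)\in D:\Psi(x,\lambda)\le c\}$ is compact.*
- (ii) *If $(x,\lambda)$ is a nontrivial stationary point, then $x$ is an $\eta$-solution of* PEP($\epsilon$). *If in addition $\lambda<1/\epsilon$, then $x=x^*$.*
- (iii) *If $a\in S$, then $a=x^*$ and every $(a,\lambda)\in D$ is a global minimizer of $\Psi$. If $a\notin S$, choose $z\in C$ with $\kappa:=\langle F(a),a-z\rangle>0$, and put $\theta:=\beta\kappa/\|F(a)\|^2$. Then*

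$$\Psi\big(a+s(z-a),\theta s\big)<0=\Psi(a,0)\quad\text{for all small } s>0. \tag{3.6}$$

- (iv) *Nontrivial stationary points exist. For every local minimizer $(x,\lambda)$ of $\Psi$ over $D$, the point $x$ is an $\eta$-solution of* PEP($\epsilon$).

*Consequently, if $\epsilon_k,\eta_k\to0$ and $(x_k,\lambda_k)$ is any nontrivial stationary point or any local minimizer of the corresponding function $\Psi$, then $x_k\to x^*$.*

*Proof.* (i) If $\Gamma\ge\eta$, then $\Psi\ge h(x)+\eta$. If $\Gamma<\eta$, then $h(x)<m+\eta\le h(x^*)+\eta$ by (2.4). Thus $h(x)\le\max\{c,h(x^*)+\eta\}$ on the level set. This set is therefore bounded, and it is closed by continuity.

(ii) Let $y=y(x,\lambda)$ and $d=y-x$. By (3.4), stationarity means that

$$\big\langle\alpha\nabla h(x)+\sigma\lambda\big(F(x)-DF(x)^Td\big),z-x\big\rangle\ge0,\quad\forall z\in C, \tag{3.7}$$

$$\sigma\langle F(x),d\rangle(\lambda'-\lambda)\le0,\quad\forall\lambda'\in[0,1/\epsilon]. \tag{3.8}$$

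We first show that $\lambda>0$ and $\sigma>0$. Note that if $\sigma\lambda=0$ and $\alpha>0$, then (3.7) says that $x$ minimizes $h$ over $C$, so $x=a$.

Suppose that $\lambda=0$. Then $x\ne a$ by nontriviality, and $m=0$, so $\Gamma=h(x)>0$. By (3.5), $\alpha>0$, and hence $x=a$, a contradiction.

Suppose that $\sigma=0$. Then $\Gamma\ge\eta$, $m\ge0$ and $\alpha>0$ by (3.5). Hence $x=a$ and $\Gamma=-m\le0$, again a contradiction.

Now take $\lambda'=0$ in (3.8). This gives $\langle F(x),d\rangle\ge0$, so

$$m=h(y)+\lambda\langle F(x),d\rangle\ge0.$$

Since $\sigma>0$, (3.5) forces $\Gamma(x,\lambda)<\eta$. This proves (ii) when $\lambda=1/\epsilon$.

Let $0<\lambda<1/\epsilon$. Then (3.8) gives $\langle F(x),d\rangle=0$, and thus $m=h(y)$. Using the convexity of $h$, inequality (3.7) with $z=y$, and Lemma 2.2(c), in this order, we obtain

$$-\alpha\Gamma=\alpha\big(h(y)-h(x)\big)\ge\alpha\langle\nabla h(x),d\rangle\ge\sigma\lambda\langle DF(x)d,d\rangle\ge0.$$

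By (3.5), it follows that $\Gamma=0$ and $\alpha=0$, and then $d=0$ by (2.4). Inequality (3.7) now reads $\langle F(x),z-x\rangle\ge0$ for all $z\in C$, so $x\in S$. Since $h(x)=m\le h(x^*)$, we get $x=x^*$. Finally, $x\in S$ implies that $m(x,\cdot)$ is nondecreasing. Hence $0\le\Gamma(x,1/\epsilon)\le\Gamma(x,\lambda)=0$.

(iii) Let $a\in S$. Then $a=x^*$, and $m\le h(a)=0$ on $D$ by (2.4), so $\Psi\ge0$. Moreover $m(a,\lambda)=\Gamma(a,\lambda)=0$, so $\Psi(a,\lambda)=0$.

Let $a\notin S$. From $h(y)\ge\frac\beta2\|y-a\|^2$ we have

$$m(x,\lambda)\ge\lambda\langle F(x),a-x\rangle-\frac{\lambda^2}{2\beta}\|F(x)\|^2.$$

At $x=a+s(z-a)$ and $\lambda=\theta s$, the right side is $\frac12\theta\kappa s^2+o(s^2)$. For small $s$ this point lies in $D$, and

$$0<m\le h(x)=O(s),\qquad 0\le\Gamma\le h(x),\qquad w(\Gamma)=O(s^3).$$

Therefore $\Psi=-m+w(\Gamma)(h+m+\eta)\le-\frac12\theta\kappa s^2+o(s^2)$, which proves (3.6).

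(iv) By (i), $\Psi$ has a global minimizer, and by (iii) one can be chosen different from $(a,0)$. Local minimizers are stationary, so (ii) covers all of them except possibly $(a,0)$. By (iii), that point is a local minimizer only if $a\in S$, and then $\Gamma(a,1/\epsilon)=0$.

The last assertion follows from Theorem 2.6. □

By (3.6), a point with $\Psi<0$ can be found by backtracking in $s$ whenever $a\notin S$. One may take $z=P_C(a-F(a))$, where $P_C$ is the Euclidean projection.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $a\notin S$. Consider a method that generates points $(x^j,\lambda^j)\in D$ with nonincreasing values of $\Psi$, and whose cluster points are stationary. If $\Psi(x^0,\lambda^0)<0$, then the test $\Gamma(x^j,1/\epsilon)<\eta$ is satisfied after finitely many steps.*

*Proof.* By Theorem 3.4(i), the iterates have a cluster point $(x,\lambda)$. It is stationary, and it is nontrivial because $\Psi(x,\lambda)<0$. Hence $\Gamma(x,1/\epsilon)<\eta$, and the assertion follows from the continuity of $\Gamma$. □

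The gradient projection method with the Armijo rule is one such method [19, Section 2.3].

*Remark 3.6.* Property (i) is an essential part of the theorem. For any smooth $F$, the stationary points of $e^{-t}\Gamma(x,1/\epsilon)$ on $C\times\mathbb R$ solve PEP($\epsilon$). This is of no use, because a descent method may simply let $t\to\infty$.

## 4. Upper Bifunctions without a Potential

We now assume only (A1)–(A3) and apply Theorem 3.4 to quadratic functions with a moving center. The update of the center follows the relaxed projection method of Fukushima [20] and the hybrid steepest descent method of Yamada [21]. Stationary points of $\Psi$ take the place of the projection onto $S$.

Choose $x_0\in C$ and positive sequences with

$$\epsilon_k\to0,\qquad\sum_k\sqrt{\eta_k}<\infty,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty. \tag{4.1}$$

Given $x_k$, put

$$v_k:=\frac{G(x_k)}{\max\{1,\|G(x_k)\|\}},\qquad u_k:=x_k-\gamma_kv_k,\qquad h_k(y):=\tfrac12\|y-u_k\|^2-\tfrac12\operatorname{dist}(u_k,C)^2.$$

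Let $\Psi_k$ be the function (3.3) built from $h_k$, $\epsilon_k$ and $\eta_k$. The function $h_k$ is the normalized potential of $\langle x-u_k,y-x\rangle$. Thus Theorem 3.4 applies to $\Psi_k$, with modulus $1$ and $a=P_C(u_k)$. In particular, $\Psi_k$ has a nontrivial stationary point.

**Theorem 4.1.** *Suppose that* (A1)–(A3) *and (4.1) hold. For each $k$, let $(x_{k+1},\lambda_{k+1})$ be any nontrivial stationary point or any local minimizer of $\Psi_k$ over $C\times[0,1/\epsilon_k]$. Then $\{x_k\}$ converges to the unique solution $x^*$ of (1.2).*

*Proof.* Let $m_k$ and $y_k$ be the value and the minimizer in (2.2) for $h_k$ at $(x_{k+1},1/\epsilon_k)$. Theorem 3.4 gives

$$h_k(x_{k+1})-m_k<\eta_k. \tag{4.2}$$

In particular, $m_k>-\eta_k$. The two inequalities in (2.4) then yield

$$\|x_{k+1}-y_k\|^2\le2\eta_k,\qquad\|y_k-x^*\|^2\le\|u_k-x^*\|^2+2\eta_k.$$

Set $r_k:=\|x_k-x^*\|$, $s_k:=\langle v_k,x_k-x^*\rangle$ and $\delta_k:=2\sqrt{2\eta_k}$. Since $\|v_k\|\le1$,

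$$r_{k+1}\le\big(r_k^2-2\gamma_ks_k+\gamma_k^2\big)^{1/2}+\delta_k\le r_k+\gamma_k+\delta_k. \tag{4.3}$$

By the strong monotonicity of $G$,

$$\langle G(x_k),x_k-x^*\rangle\ge\beta r_k^2+\langle G(x^*),x_k-x^*\rangle. \tag{4.4}$$

Let $R:=\max\{1,\|G(x^*)\|/\beta\}$. If $r_k\ge R$, then $s_k\ge0$, and (4.3) gives $r_{k+1}\le r_k+\gamma_k^2+\delta_k$. Hence, for every $k$,

$$r_{k+1}\le\max\Big\{r_k,\ R+\sup_j\gamma_j\Big\}+\gamma_k^2+\delta_k.$$

By (4.1), $\{x_k\}$ is bounded. Squaring the first inequality in (4.3), we obtain

$$r_{k+1}^2\le r_k^2-2\gamma_ks_k+e_k,\qquad e_k\ge0,\qquad\sum_ke_k<\infty. \tag{4.5}$$

For each $z\in C$, (4.2) implies

$$\langle F(x_{k+1}),x_{k+1}-z\rangle\le\epsilon_k\big(h_k(z)+\eta_k\big).$$

The right side tends to zero because $\{u_k\}$ is bounded. Thus all cluster points of $\{x_k\}$ lie in $S$, and $\liminf_k\langle G(x^*),x_k-x^*\rangle\ge0$.

Fix $\rho>0$. By (4.4) and the boundedness of $\{G(x_k)\}$, there are $c>0$ and $k_0$ such that $s_k\ge c$ whenever $k\ge k_0$ and $r_k\ge\rho$. Since $\sum\gamma_k=\infty$, (4.5) shows that $r_k<\rho$ for infinitely many $k$.

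For large $k$, let $j=j(k)$ be the last index below $k$ with $r_j<\rho$. Then $j(k)\to\infty$. Applying (4.3) at $j$ and (4.5) at $j+1,\dots,k-1$, we get

$$r_k^2\le(\rho+\gamma_j+\delta_j)^2+\sum_{i>j}e_i.$$

Hence $\limsup_kr_k\le\rho$. As $\rho$ is arbitrary, $x_k\to x^*$. □

The proof uses stationarity only through (4.2). If $P_C(u_k)\in S$, this point satisfies (4.2). Otherwise, Corollary 3.5 provides a point satisfying (4.2) after finitely many descent steps.

One may ask whether a better formula than (3.3) would extend Theorem 3.4 itself to every strongly monotone $f$. The next theorem rules this out for all continuous formulas that use $F$ only through the value $F(x)$, with auxiliary variables in any compact set. Its proof uses cycles of the kind that obstruct the existence of a utility function in revealed preference theory [22].

Let $\mathcal F$ be the class of $C^1$ pseudomonotone maps $F:\mathbb R^n\to\mathbb R^n$ that have a zero.

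**Theorem 4.2.** *Let $C=\mathbb R^n$ and $f(x,y)=\langle Ax+b,y-x\rangle$, where $A+A^T$ is positive definite. Fix $\epsilon>0$ and $\tau>0$. The following statements are equivalent.*

- (a) *The matrix $A$ is symmetric.*
- (b) *There are a nonempty compact metric space $U$ and a continuous function $\Phi:\mathbb R^n\times U\times\mathbb R^n\to\mathbb R$ with the following property. For every $F\in\mathcal F$, the function $(x,u)\mapsto\Phi(x,u,F(x))$ has compact level sets, and each of its local minimizers satisfies*

$$\|F(x)+\epsilon(Ax+b)\|\le\tau. \tag{4.6}$$

*Proof.* Suppose (a). Then $f$ has a quadratic potential, and

$$\Gamma(x,\lambda)=\tfrac12\langle A^{-1}p,p\rangle,\qquad p=\lambda F(x)+Ax+b.$$

The expression (3.3) is a continuous function of $(x,\lambda,F(x))$. Theorem 3.4, with $g(x,y)=\langle F(x),y-x\rangle$ and $\eta=\tau^2/(2\epsilon^2\|A\|)$, gives (b) with $U=[0,1/\epsilon]$.

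Conversely, suppose that (b) holds and that $A\ne A^T$. After a translation and a rescaling of $A$, we may take $b=0$ and $\epsilon=1$. Choose $\beta>0$ with $\langle Ax,x\rangle\ge\beta\|x\|^2$ for all $x$.

Write $\Phi(x,p):=\min_{u\in U}\Phi(x,u,p)$, which is continuous. A local minimizer of $x\mapsto\Phi(x,F(x))$, paired with a minimizing $u$, is a local minimizer in (b), so it satisfies (4.6). Taking $F=0$, we see that

$$H(x):=\Phi(x,0)\to\infty\quad\text{as }\|x\|\to\infty.$$

*Step 1: Invariance along rays.* Let $x_0\in\mathbb R^n$ and $e\ne0$. Let $I\subset[0,\infty)$ be an interval such that $\|se+Ax_0\|>\tau$ for all $s\in I$. We claim that $s\mapsto\Phi(x_0,se)$ is constant on $I$.

If not, by continuity there are positive $s,s'\in I$ with $\Phi(x_0,se)<\Phi(x_0,s'e)$. Let $J$ be the closed interval with endpoints $s$ and $s'$. Choose a closed ball $B$ centered at $x_0$ so small that

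$$\|te+Ax\|>\tau\quad\text{and}\quad\Phi(x,s'e)>\Phi(x_0,se),\qquad\forall x\in B,\ t\in J.$$

Take a smooth function $\chi:\mathbb R^n\to J$ with $\chi(x_0)=s$ and $\chi=s'$ on $\partial B$. Take also a smooth nondecreasing function $\zeta:\mathbb R\to[0,1]$ that has a zero and satisfies $\zeta(\langle e,x\rangle)=1$ on $B$. The map

$$F(x):=\chi(x)\,\zeta(\langle e,x\rangle)\,e$$

is a positive function times a monotone map, and it has a zero. Hence $F\in\mathcal F$. The function $\Phi(x,F(x))$ is larger on $\partial B$ than at $x_0$, so it has a local minimizer in the interior of $B$. That point violates (4.6), which proves the claim.

It follows that, for $e\neq0$, the number

$$K(x,e):=\Phi\big(x,se/\|e\|\big),\qquad s>\|Ax\|+\tau,$$

does not depend on $s$. The function $K$ is continuous and depends on $e$ only through its direction. Applying the claim with $I=[0,\infty)$, we also obtain

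$$K(x,e)\ne H(x)\ \Longrightarrow\ \|se+Ax\|\le\tau\ \text{ for some } s\ge0. \tag{4.7}$$

*Step 2: A cycle of convex functions.* Take a basis that is orthonormal for the inner product given by $(A+A^T)/2$. Since $A\ne A^T$, it contains two vectors $p_1,p_2$ with

$$\langle Ap_1,p_2\rangle=-\langle Ap_2,p_1\rangle=:\omega>0.$$

Let $\vartheta=2\pi/N$, where the integer $N\ge3$ is so large that $\cos\vartheta+\omega\sin\vartheta>1$. With indices modulo $N$, put

$$\xi_j:=p_1\cos j\vartheta+p_2\sin j\vartheta,\qquad\ell_j(x):=1-\langle A\xi_j,x\rangle.$$

Direct computation gives

$$\ell_j(\xi_j)=0,\qquad\ell_{j-1}(\xi_j)=1-\cos\vartheta-\omega\sin\vartheta<0,\qquad\ell_j(\xi_{j-1})=1-\cos\vartheta+\omega\sin\vartheta>0.$$

Choose $c>\ell_j(\xi_{j-1})$, and then $M>0$ with $M\ell_{j-1}(\xi_j)+c<0$. The convex function $\max\{\ell_j,M\ell_{j-1}+c\}$ equals its first entry near $\xi_j$ and its second entry near $\xi_{j-1}$.

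Let $q_j$ be the convolution of this function with a smooth even probability density of sufficiently small support. Such a convolution preserves affine functions. Thus $q_j$ is smooth and convex, $q_j\ge\ell_j$, and there is $\rho>0$ such that, for every $j$,

$$q_j(x)=\ell_j(x)\quad\text{and}\quad q_{j+1}(x)=M\ell_j(x)+c>0\qquad\text{if }\|x-\xi_j\|<\rho. \tag{4.8}$$

For $R>0$, define

$$Q_j(x):=q_j(x/R),\qquad E_j:=\{x:Q_j(x)\ge0\},\qquad V_j(x):=K(x,\nabla Q_j(x))\quad(x\in E_j).$$

By (4.8), the convex function $Q_j$ takes negative values, so $\nabla Q_j\ne0$ on $E_j$. Hence $V_j$ is well defined and continuous. Since $q_j(0)\ge1$, we have $0\in E_j$, and $V_j(0)$ does not depend on $R$. From $q_j\ge\ell_j$ we get

$$Q_j(x)=0\ \Longrightarrow\ \langle A\xi_j,x\rangle\ge R. \tag{4.9}$$

As $H(x)\to\infty$ when $\|x\|\to\infty$, we can fix $R$ so large that $R\rho>\tau/\beta$ and, for every $j$,

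$$Q_j(x)=0\ \Longrightarrow\ H(x)>V_j(0). \tag{4.10}$$

*Step 3: $V_j$ has no local minimizer in $\{Q_j>0\}$.* Let $Q_j(x_0)>0$. For $t>0$, the map $F:=t(\max\{Q_j,0\})^2\nabla Q_j$ is $C^1$, is the gradient of a convex function, and vanishes at $R\xi_j$. Hence $F\in\mathcal F$.

For large $t$ we have $\|F(x)\|>\|Ax\|+\tau$ near $x_0$. Then $\Phi(x,F(x))=V_j(x)$ near $x_0$, while (4.6) fails at $x_0$. Therefore $x_0$ is not a local minimizer of $V_j$.

*Step 4: Location of the minimizers.* Suppose that $x\in E_j$ and $V_j(x)\ne H(x)$. By (4.7), $\|s\nabla Q_j(x)+Ax\|\le\tau$ for some $s\ge0$. Convexity gives

$$\langle\nabla Q_j(x),x-R\xi_j\rangle\ge Q_j(x)-Q_j(R\xi_j)\ge0.$$

Consequently,

$$\beta\|x-R\xi_j\|^2+R\langle A\xi_j,x-R\xi_j\rangle\le\langle Ax,x-R\xi_j\rangle\le\tau\|x-R\xi_j\|. \tag{4.11}$$

The points satisfying (4.11) form a bounded set, and $V_j=H$ on the rest of $E_j$. Thus $V_j$ attains its minimum over $E_j$ at some point $z_j$.

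By Step 3, $Q_j(z_j)=0$. By (4.10), $V_j(z_j)\le V_j(0)<H(z_j)$, so (4.11) holds at $z_j$. By (4.9), $\langle A\xi_j,z_j-R\xi_j\rangle\ge0$. It follows that

$$\|z_j-R\xi_j\|\le\tau/\beta<R\rho.$$

Now (4.8) shows that $Q_{j+1}(z_j)>0$ and $\nabla Q_{j+1}(z_j)=M\nabla Q_j(z_j)$. Hence $V_{j+1}(z_j)=V_j(z_j)$. By Step 3, $z_j$ does not minimize $V_{j+1}$, and therefore

$$\min_{E_{j+1}}V_{j+1}<\min_{E_j}V_j\qquad\text{for every } j \text{ modulo } N.$$

Adding these $N$ inequalities gives a contradiction. □

*Remark 4.3.* The obstruction comes from pseudomonotonicity. If $F$ is restricted to monotone $C^1$ maps, then $\|F(x)+\epsilon(Ax+b)\|^2$ has the properties in (b) for every admissible $A$.

*Remark 4.4.* A positive tolerance is also unavoidable in this class of merit functions. For $n\ge2$ and $\tau=0$, statement (b) fails even when $A$ is symmetric. Indeed, Step 1 remains valid. In the normalization of the proof, it gives $\Phi(x,p)=H(x)$ whenever $p$ and $Ax$ are linearly independent, and hence everywhere by continuity. A minimizer of $H$ would then satisfy $F(x)+Ax=0$ for all $F\in\mathcal F$, which is impossible.

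## 5. Application to the Tikhonov Regularization Method

Let $x^g\in C$ be an initial guess and let $f(x,y)=\langle x-x^g,y-x\rangle$. Then (1.3) is the Tikhonov regularization of (1.1), studied for pseudomonotone bifunctions in [16], and $x^*=P_S(x^g)$. In this case

$$h(y)=\tfrac12\|y-x^g\|^2,\qquad a=x^g,\qquad y(x,\lambda)=P_C\big(x^g-\lambda F(x)\big). \tag{5.1}$$

Thus a value of $\Psi$ costs one evaluation of $F$ and one projection onto $C$.

**Theorem 5.1.** *Suppose that $g(x,\cdot)$ is convex and differentiable for every $x\in C$ and that* (A2) *holds. Let $\epsilon_k,\eta_k>0$ tend to zero, and let $\Psi_k$ be given by (3.3) and (5.1) with these parameters. Then each $\Psi_k$ is $C^1$, has compact level sets in $C\times[0,1/\epsilon_k]$, and has a stationary point there other than $(x^g,0)$. For any choice $(x_k,\lambda_k)$ of such points,*

$$\varphi_{\epsilon_k}(x_k)<\epsilon_k\eta_k\qquad\text{and}\qquad x_k\to P_S(x^g).$$

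*Proof.* We have $f(x,y)+\frac12\|y-x\|^2=h(y)-h(x)$ and $g(x,y)\ge\langle F(x),y-x\rangle$. Comparing (3.1) with (2.2) gives $\varphi_\epsilon(x)\le\epsilon\,\Gamma(x,1/\epsilon)$. All the assertions now follow from Theorem 3.4. □

For smooth $F$, this gives the convergence of stationary points obtained in [1, Theorem 4.2], with $\Psi_k$ in place of the gap function. It requires neither the coercivity of $g$ nor the strict pseudo-∇-monotonicity of the penalized bifunctions.

*Example 5.2.* Return to Example 3.1, where $x^g=1$ and $x^*=0$, and let $\epsilon<e^{-2}$. By (3.2), $\varphi_\epsilon(x)\ge(e^{-2}-\epsilon)x$ on $C$. Hence every nontrivial stationary point of $\Psi$ satisfies

$$0\le x<\frac{\epsilon\eta}{e^{-2}-\epsilon},$$

whereas $\varphi_\epsilon$ has a strict local minimizer at $x=2$.

## 6. Conclusion

We have reduced bilevel equilibrium problems with a strongly monotone upper level and a smooth, solvable, pseudomonotone lower level to the computation of stationary points, without any ∇-monotonicity assumption. If the upper bifunction has a potential, one $C^1$ function with compact level sets suffices for each penalty parameter and each positive tolerance. Its only possible exceptional stationary point is known in advance and is avoided by an explicit starting rule. Without a potential, a recursively defined sequence of such functions yields convergence to the bilevel solution. For unconstrained problems with an affine upper operator, a potential is also necessary for a single merit function of the type described in Theorem 4.2.
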